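\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ig}{\mathcal I_\gamma}

\begin{document}
\title{An Optimal Cost Function for Multilayer Perceptrons\\ with Proportionally Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with a multilayer perceptron (MLP) having $d$ outputs, $n$ observations and an unknown noise covariance. For fixed $d$, the log-determinant cost is known to be asymptotically optimal. We treat the whole range $d/n\to\gamma\in[0,1)$. We find the exact asymptotic minimax risk for the hidden weights, over all estimators, and an explicit cost function which attains it, whether or not the noise is Gaussian. For $\gamma>0$, the log-determinant estimator, and even generalized least squares with the true covariance, can be worse by an arbitrarily large factor.
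\end{abstract}

\section{Introduction}
We observe i.i.d.\ couples $(Y_t,Z_t)_{t\le n}$, with $Y_t\in\R^d$, following the model
\[
Y_t=F_{W_n}(Z_t)+\varepsilon_t,\qquad F_W(z)=b+A\phi_\theta(z),\qquad W=(\theta,A,b),
\]
where
\begin{itemize}
\item $\phi_\theta(z)\in\R^H$ is the last hidden layer of an MLP of any depth. The hidden weights $\theta$ lie in a compact set $\Theta\subset\R^q$, and the output weights $(A,b)$ are free.
\item $\varepsilon_t$ is centered, independent of $Z_t$, and its covariance $\Gamma_n$ is invertible and unknown.
\end{itemize}
The hidden architecture and the law of $Z$ are fixed. The number of outputs $d$, the true weights $W_n=(\theta_n,A_n,b_n)$ and the law of the noise may depend on $n$.

Two cost functions are classical:
\begin{align*}
U_n^*(W)&=\frac1n\sum_{t}(Y_t-F_W(Z_t))^T\Gamma_n^{-1}(Y_t-F_W(Z_t)),\\
U_n(W)&=\log\det\Big(\frac1n\sum_{t}(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\Big).
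\end{align*}
The first is the generalized least squares (GLS) cost, and it requires $\Gamma_n$. Rynkiewicz \cite{R1} showed that, for fixed $d$, the minimizer of the second has the same limit law and is therefore optimal (see also \cite{R2,R3} and Gallant \cite{Gal}). When $d$ is comparable to $n$, the number of output weights is of order $n$, and GLS is no longer the right benchmark.

For fixed $\theta$, both costs are minimized in $(A,b)$ by ordinary least squares. We write $U_n^*(\theta)$ and $U_n(\theta)$ for these minima. Let $\rho_1(\theta),\dots,\rho_H(\theta)$ be the empirical canonical correlations between $\phi_\theta(Z_t)$ and $Y_t$, completed by zeros if $d<H$. Then $U_n(\theta)=\sum_i\log(1-\rho_i^2(\theta))$, up to a term free of $\theta$. With $\gamma_n=d/n$, we propose instead
\begin{equation}\label{V}
V_n(\theta):=\sum_{i:\ \rho_i^2(\theta)>\gamma_n}\left[(1-\gamma_n)\log\frac{1-\rho_i^2(\theta)}{1-\gamma_n}+\gamma_n\log\frac{\rho_i^2(\theta)}{\gamma_n}\right].
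\end{equation}
Let $\tilde\theta_n$, $\hat\theta_n$ and $\theta_n^*$ minimize $V_n$, $U_n$ and $U_n^*$ over $\Theta$. They are defined arbitrarily when the costs degenerate, an event whose probability will tend to zero.

We obtain the limit law of $\tilde\theta_n$ when $d/n\to\gamma<1$ (Proposition \ref{P1}). We prove that no estimator has a smaller asymptotic minimax risk (Proposition \ref{P2}). For $\gamma=0$ we recover the equivalence found in \cite{R1}. For $\gamma>0$ we characterize the models in which $\hat\theta_n$ remains optimal, and show that its loss is unbounded in general (Proposition \ref{P3}).

The closest results that we know with many nuisance parameters come from two other fields. For linear models with many instruments, Bekker \cite{Bek} found variances of the type that we get for $\hat\theta_n$. There the Gaussian likelihood estimator is optimal within invariant or otherwise restricted classes (Chioda and Jansson \cite{CJ}, Moreira \cite{Mor}, Anderson et al.\ \cite{AKM}). In array processing, with white noise, the likelihood with free signal amplitudes is inefficient (Stoica and Nehorai \cite{SN}). The remedy of Viberg and Ottersten \cite{VO} uses weights of the form $s^2/(s+\sigma^2)$, which reappear in our bound. What we add is the cost \eqref{V} and a matching bound over all estimators, when a full $d\times d$ covariance matrix is unknown.

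\section{The first and second order terms of $\theta\longmapsto V_n(\theta)$}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm and $c$ for positive constants. Limits of random quantities are in probability, and $\Rightarrow$ is convergence in law. Put
\[
C(\theta)=\Cov\phi_\theta(Z),\qquad \bar\phi=1+\sup_\Theta|\phi_\theta|,\qquad
S_n=C(\theta_n)^{1/2}A_n^T\Gamma_n^{-1}A_nC(\theta_n)^{1/2}.
\]
We call $S_n$ the signal matrix. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $C(\theta)$ is invertible on $\Theta$. The map $\theta\mapsto\phi_\theta(z)$ is $L(z)$-Lipschitz, with $L\ge\bar\phi$ and $\|L\bar\phi\|_2<\infty$. For almost every $z$ it is $C^1$ near an interior point $\theta^0$ of $\Theta$, on a neighborhood which may depend on $z$.
\item[(A2)] $d/n\to\gamma\in[0,1)$, $\theta_n\to\theta^0$ and $S_n\to S$. The matrix $S$ may be singular.
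\item[(A3)] With $\xi=\Gamma_n^{-1/2}\varepsilon_1$, the variables $(a^T\xi)^2$, for $|a|=1$ and $n\ge1$, are uniformly integrable, and $\sup_{\|M\|\le1}\E|\xi^TM\xi-\tr M|=o(n)$.
\end{itemize}
For sigmoidal units, the moment condition in (A1) only requires $\E|Z|^2<\infty$. The second half of (A3) is automatic if $\gamma=0$, so every fixed noise law with a second moment is allowed. For any $\gamma$, (A3) holds if $\xi$ has independent coordinates with bounded fourth moments.

Let $C=C(\theta^0)$ and $u=C^{-1/2}(\phi_{\theta^0}-\E\phi_{\theta^0})$. Let $\Delta_k$ be the residual of $C^{-1/2}\partial_k\phi_{\theta^0}$ after $L^2$ projection on $1$ and the components of $u$. For $h\in\R^q$ and an $H\times H$ matrix $M$, define
\[
\Delta(h)=\sum_kh_k\Delta_k,\qquad J(M)=\big(\E\,\Delta_k^TM\Delta_l\big)_{k,l\le q}.
\]
The last assumption says that the model is identifiable and regular.
\begin{itemize}
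\item[(A4)] $J(S)$ is positive definite, and for $\theta\ne\theta^0$ the vector $Su(Z)$ is not almost surely an affine function of $\phi_\theta(Z)$.
\end{itemize}
The two matrices of interest are
\begin{equation}\label{info}
\Ig=(1-\gamma)\,J\big(S^2(S+\gamma I)^{-1}\big),\qquad
\Sigma_\gamma=J(S)^{-1}J(S+\gamma I)J(S)^{-1},
\end{equation}
with the convention $\mathcal I_0=J(S)$. Both are positive definite by (A4). For a fixed model, $\mathcal I_0^{-1}$ is the $\theta$ block of the covariance $I_0^{-1}$ of \cite{R1}.

For a vector function $f$, let $\bff$ be the matrix with rows $f(Z_t)^T$. Define $u_n$ like $u$, with $\theta_n$ in place of $\theta^0$. Let $f^\perp$ be the residual of $f$ after projection on $1$ and $u_n$, and put $\Delta_{n,k}=C^{-1/2}(\partial_k\phi_{\theta^0})^\perp$. Then $u_n\to u$ and $\Delta_{n,k}\to\Delta_k$ in $L^2$, with $|u_n|\le c\bar\phi$ and $|\Delta_{n,k}|\le cL$.

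The three estimators are invariant under invertible affine changes of the outputs. After whitening, translating and rotating, we may therefore assume that the $n\times d$ matrix of outputs is
\[
(\by,E_2),\qquad \by=\bu_nB_n+E_1,\qquad B_nB_n^T=S_n.
\]
Here $E_1$ has $r=\min(d,H)$ columns, and the rows $\xi_t^T$ of $(E_1,E_2)$ satisfy (A3). Arguing along subsequences, we may take $r$ constant and $B_n\to B$. Let $\Pi$, $Q$ and $Q_Y$ be the projectors of $\R^n$ on the orthogonal complements of the columns of $\one$, $(\one,E_2)$ and $(\one,\by,E_2)$ respectively.

\subsection{Terms depending on the noise}
The first lemma uses standard resolvent arguments \cite{BS} and the small-ball idea of \cite{KM}. See Yaskov \cite{Yas} for related bounds on the least eigenvalue.

\begin{Lem}\label{L1}
The matrix $X=(\one,E_1,E_2)$ has full column rank with probability tending to one. Moreover
\[
\frac1n\sum_t(Q_{tt}-1+\gamma)^2\to0,\qquad \frac1nE_1^TQE_1\to(1-\gamma)I,
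\]
and the largest row norm of $QE_1$ is $o_P(\sqrt n)$.
\end{Lem}
\paragraph{Proof}
The rows $x_t^T$ of $X$ satisfy $\E x_tx_t^T=I$ and the conditions of (A3). Fix $\lambda>0$. Let $T=(X^TX/n+\lambda I)^{-1}$, let $T_t$ be the same matrix with row $t$ removed, and put $\kappa_t=x_t^TT_tx_t/n$. Then
\[
Tx_t=\frac{T_tx_t}{1+\kappa_t},\qquad T_t-T=\frac{T_tx_tx_t^TT_t}{n(1+\kappa_t)},\qquad 0\le\tr(T_t-T)\le\frac1\lambda .
\]
By the Efron--Stein inequality, the variance of $\tr T/n$ tends to zero. With $m=\E\tr T/n$, (A3) then gives $\E|\kappa_t-m|\to0$. Averaging the identity $x_t^TTx_t/n=\kappa_t/(1+\kappa_t)$ yields
\begin{equation}\label{m}
\frac m{1+m}=\gamma-\lambda m+o(1),\qquad\text{hence}\qquad m\le\frac\gamma{1-\gamma}+o(1).
\end{equation}

\emph{Diagonal.} The diagonal entries $p_t$ of the projector on the columns of $X$ satisfy $p_t\ge\kappa_t/(1+\kappa_t)$ and $\E p_t\le(d+1)/n$. By \eqref{m}, $\limsup\E|p_t-\gamma|=O(\lambda)$, so this limit is zero. The matrix $Q$ differs from the complementary projector by a projector of rank at most $r$. This proves the claim on $Q_{tt}$.

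\emph{Least eigenvalue.} Fix $\alpha\in(\gamma,1)$ and $n'=\lfloor\alpha n\rfloor$. Let $T'$ be the matrix $T$ of the sample formed by the first $n'$ rows. By \eqref{m}, $\E\tr T'\le cn$ for large $n$, with $c$ free of $\lambda$. Choose $k$ such that $\E\min((a^Tx_t)^2,k)\ge1/2$ for all unit $a$, and let $\mathcal E=\{a:|a|=1,\ a^T(T')^{-1}a\le2\lambda\}$. Given the first $n'$ rows, symmetrization, contraction and the Cauchy--Schwarz inequality give
\[
\E\sup_{a\in\mathcal E}\Big|\frac1{n-n'}\sum_{t>n'}\min((a^Tx_t)^2,k)-\E\min((a^Tx_n)^2,k)\Big|
\le8\sqrt{\frac{2k\lambda\tr T'}{n-n'}} .
\]
So, with probability $1-O(\sqrt\lambda)$, we have $|Xa|^2\ge(n-n')/4$ on $\mathcal E$. Every other unit vector has $|Xa|^2\ge\lambda n'$. Since $\lambda$ is arbitrary, $T_0=(X^TX/n)^{-1}$ exists with probability tending to one, and $\|T_0\|=O_P(1)$.

\emph{Fixed directions.} Let $a$ be a deterministic unit vector and $w_t=x_t^TT_ta$. The $w_t^2$ are uniformly integrable, so $\max_t|x_t^TTa|\le\max_t|w_t|=o_P(\sqrt n)$. By the Efron--Stein inequality,
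\[
\operatorname{Var}(a^TTa)\le n\,\E\min(1/\lambda,w_1^2/n)^2\to0 .
\]
Take expectations in $1-\lambda a^TTa=n^{-1}\sum_t(a^Tx_t)w_t/(1+\kappa_t)$. Uniform integrability gives $1=(\lambda+(1+m)^{-1})\E a^TTa+o(1)$. Hence $a^TTa=(1-\gamma)^{-1}+O(\lambda)+o_P(1)$. Now $\|T_0-T\|\le\lambda\|T_0\|^2$ and $|X(T_0-T)a|\le\lambda\sqrt n\|T_0\|^{3/2}$. Letting $\lambda\to0$, we get
\[
a^TT_0a\to(1-\gamma)^{-1},\qquad \max_t|x_t^TT_0a|=o_P(\sqrt n).
\]
Let $P$ select the columns of $E_1$ in $X$. Then $E_1^TQE_1/n=(P^TT_0P)^{-1}$ and $QE_1=XT_0P(P^TT_0P)^{-1}$. Polarization completes the proof. $\blacksquare$

\subsection{Terms depending on the inputs}
\begin{Lem}\label{L2}
Let $M$ be a symmetric $n\times n$ matrix and $N$ a matrix with $n$ rows and a fixed number of columns. Suppose that $(M,N)$ is independent of the inputs, $\|M\|=O_P(1)$ and $|N|=O_P(\sqrt n)$.
\begin{enumerate}
\item If $\tr M/n\to\mu$ and $f,g$ are centered and square integrable, then $\bff^TM\bg/n\to\mu\E fg^T$ and $\bff^TN/n\to0$. This also holds for sequences $f,g$ converging in $L^2$, and uniformly over the functions $\phi_\theta-\E\phi_\theta$.
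\item Let $g_\delta$, $|\delta|\le\eta$, be centered functions uncorrelated with $u_n$, with $g_0=0$ and $|g_\delta-g_{\delta'}|\le\omega|\delta-\delta'|$. Here $g$, $\eta$ and the function $\omega$ may depend on $n$. Then
\[
\sup_{|\delta|\le\eta}\frac{|\bg_\delta^TM\bu_n|+|\bg_\delta^TN|}{1+n|\delta|^2}=O_P(1)\,\|\omega\bar\phi\|_2 .
\]
\item Suppose that $\sum_tM_{tt}^2/n\to0$ and $\tr M^2/n\to\sigma^2$. Suppose that $N$ has $H$ columns, that $N^TN/n\to\Omega$, and that its largest row norm is $o_P(\sqrt n)$. Then for every $H\times H$ matrix $w$,
\[
\Big(n^{-1/2}\tr\big(w\bD_{n,k}^T(M\bu_n+N)\big)\Big)_{k\le q}\Rightarrow\mathcal N\big(0,J(w^T(\sigma^2I+\Omega)w)\big).
\]
\end{enumerate}
\end{Lem}
\paragraph{Proof}
By conditioning, we may take $M,N$ deterministic with $\|M\|\le c$ and $|N|\le c\sqrt n$.

1. For bounded $f,g$, the means converge to the stated limits and the variances are $O(1/n)$. The rest follows by $L^2$ approximation and by finite nets of $\Theta$, using $|\bff^TM\bg|\le c|\bff||\bg|$, $|\bff^TN|\le c\sqrt n|\bff|$ and (A1).

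2. For a deterministic $a\in\R^n$, symmetrization and Dudley's entropy bound on a ball of $\R^q$ \cite{VW} give
\[
\E\sup_{|\delta|\le s}\Big|\sum_ta_tg_\delta(Z_t)\Big|\le cs|a|\,\|\omega\|_2 .
\]
This controls $\bg_\delta^TN$. Applied to the centered family $g_\delta u_n^T$, it controls the diagonal part of $\bg_\delta^TM\bu_n$. The off-diagonal part is four times the average, over all $G\subset\{1,\dots,n\}$, of $\sum_{t\in G}g_\delta(Z_t)a_t^T$, where $a_t=\sum_{j\notin G}M_{tj}u_n(Z_j)$. These weights are independent of $(Z_t)_{t\in G}$, and $\E\sum_t|a_t|^2\le cn$. So the supremum of the numerator over $|\delta|\le s$ has mean at most $cs\sqrt n\|\omega\bar\phi\|_2$. It remains to sum over the shells of radii $s=2^j/\sqrt n$, $j\ge0$.

3. Fix a linear combination of the coordinates. The contribution of the diagonal of $M$ is centered and has vanishing variance, so we delete this diagonal. The statistic is then affine in each of the i.i.d.\ centered vectors $x_t=(u_n,\Delta_{n,1},\dots,\Delta_{n,q})(Z_t)$. Replacing the $x_t$ by i.i.d.\ centered approximations $x_t'$ changes it by $O(\|x_1-x_1'\|_2)$ in $L^2$, uniformly in $n$.

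For bounded $x'_t$, exchange these vectors one at a time with Gaussian vectors of the same covariance (Lindeberg's method, as in \cite{Rot}). For a test function with three bounded derivatives, the total error is at most $cn^{-3/2}\sum_t(1+|N_t|^3)\to0$, where $N_t$ is row $t$ of $N$. By the $L^2$ bound, we may thus take $x_t$ Gaussian with the covariance of $(u,\Delta_1,\dots,\Delta_q)$. Then $\bu$ is independent of the $\bD_k$, and the statistic is Gaussian given $\bu$. By the argument of part 1, $(M\bu+N)^T(M\bu+N)/n\to\sigma^2I+\Omega$, which identifies its variance. $\blacksquare$

\medskip
We have $Q_Y=Q-Q\by(\by^TQ\by)^{-1}\by^TQ$, and the two lemmas give $\by^TQ\by/n\to(1-\gamma)(I+B^TB)$. So, for $f,g$ as in part 1 and without using (A4),
\begin{equation}\label{lim}
\frac1n\bff^TQ_Y\bg\to(1-\gamma)\Big(\E fg^T-\E[fu^T]\,S(I+S)^{-1}\,\E[ug^T]\Big).
\end{equation}
In particular $\bu_n^TQ_Y\bu_n/n$ tends to
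\[
R:=(1-\gamma)(I+S)^{-1}.
\]

\subsection{Expansion of the cost functions}
In all statements about $U_n^*$ and $\theta^*_n$, and only there, we also assume that the noise is Gaussian or that $d$ is bounded.

\begin{Lem}\label{L3}
Let $\eta_n\to0$. Uniformly on $|\delta|\le\eta_n$, the increment of each cost from $\theta_n$ to $\theta_n+\delta$ is
\[
2n^{-1/2}\delta^T\zeta_n+\delta^T\mathcal H\delta+o_P(n^{-1}+|\delta|^2),\qquad\zeta_n\Rightarrow\mathcal N(0,\mathcal G),
\]
where
\[
\begin{array}{c|ccc}
&V_n&U_n&U_n^*\\ \hline
\mathcal H&\Ig&J(S)&J(S)\\
\mathcal G&\Ig&J(S+\gamma I)/(1-\gamma)&J(S+\gamma I)
\end{array}
\]
If $\gamma=0$, the three vectors $\zeta_n$ differ by $o_P(1)$.
\end{Lem}
\paragraph{Proof}
Write $e=n^{-1}+|\delta|^2$ and $\theta=\theta_n+\delta$.

\emph{Local coordinates.} The matrix $\Cov(\phi_\theta,u_n)$ is Lipschitz in $\theta$ and tends to $C^{1/2}$. The costs do not change if we replace $\phi_\theta$ by
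\begin{equation}\label{v}
\Cov(\phi_\theta,u_n)^{-1}(\phi_\theta-\E\phi_\theta)=u_n+v_\delta,
\end{equation}
where $v_\delta=\Cov(\phi_\theta,u_n)^{-1}(\phi_\theta-\phi_{\theta_n})^\perp$. Write $v_\delta=\sum_k\delta_k\Delta_{n,k}+g_\delta$. On our ball, the Lipschitz constant $\omega_n'(z)$ of $\theta\mapsto\phi_\theta(z)-\sum_k\theta_k\partial_k\phi_{\theta^0}(z)$ is at most $cL(z)$ and tends to zero almost surely. Hence $g_\delta$ satisfies part 2 of Lemma \ref{L2} with $\omega\le c\omega_n'+o(1)L$. By dominated convergence, $\|\omega\bar\phi\|_2\to0$.

\emph{First order terms.} Part 2 of Lemma \ref{L2} shows that the products of $\bD_{n,k}^T$ with $Q\bu_n$, $\Pi\bu_n$ and $QE_1$ are $O_P(\sqrt n)$. It also shows that the products of $\bg_\delta^T$ with these matrices are $o_P(ne)$. Moreover
\[
Q_Y\bu_n=Q\bu_n-Q\by\,\big(B^T(I+S)^{-1}+o_P(1)\big).
\]
Consequently $\Xi_k:=n^{-1/2}\bD_{n,k}^T(Q_Y\bu_n-\Pi\bu_nR)$ satisfies
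\begin{equation}\label{Xi}
\Xi_k=n^{-1/2}\bD_{n,k}^T\big[(Q-(1-\gamma)\Pi)\bu_n-QE_1B^T\big](I+S)^{-1}+o_P(1).
\end{equation}
By Lemma \ref{L1}, part 3 of Lemma \ref{L2} applies with $\sigma^2=\gamma(1-\gamma)$ and $\Omega=(1-\gamma)S$. Note that $(1-\gamma)(S+\gamma I)(I+S)^{-2}=R(I-R)$. So, for symmetric $w$ commuting with $R$,
\begin{equation}\label{clt}
(\tr w\Xi_k)_{k\le q}\Rightarrow\mathcal N\big(0,J(w^2R(I-R))\big).
\end{equation}

\emph{Second order terms.} Put
\[
C_\delta=\tfrac1n(\bu_n+\bv_\delta)^T\Pi(\bu_n+\bv_\delta),\qquad
D_\delta=\tfrac1n(\bu_n+\bv_\delta)^TQ_Y(\bu_n+\bv_\delta).
\]
The numbers $1-\rho_i^2(\theta)$ are the eigenvalues of $R_\delta=C_\delta^{-1/2}D_\delta C_\delta^{-1/2}$. We have $C_0\to I$ and $D_0\to R$. Let $G=\E\Delta(\delta)\Delta(\delta)^T$ and $\operatorname{sym}M=(M+M^T)/2$. The bounds above and \eqref{lim} give
\begin{align*}
C_\delta-C_0&=G+\tfrac2n\textstyle\sum_k\delta_k\operatorname{sym}(\bD_{n,k}^T\Pi\bu_n)+o_P(e),\\
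D_\delta-D_0&=(1-\gamma)G+\tfrac2n\textstyle\sum_k\delta_k\operatorname{sym}(\bD_{n,k}^TQ_Y\bu_n)+o_P(e).
\end{align*}
Both increments are $O_P(e)$, so $R_\delta-R_0=D_\delta-D_0-\operatorname{sym}((C_\delta-C_0)R)+o_P(e)$. For symmetric $w$ commuting with $R$, this gives
\begin{equation}\label{exp}
\tr w(R_\delta-R_0)=\frac2{\sqrt n}\sum_k\delta_k\tr w\Xi_k+\delta^TJ\big(w((1-\gamma)I-R)\big)\delta+o_P(e).
\end{equation}
Let $P$ be the projector on $\ker(I-R)$, which is zero unless $\gamma=0$. If $w=PwP$, the quadratic term of \eqref{exp} and the covariance in \eqref{clt} both vanish. Hence $P(R_\delta-R_0)P=o_P(e)$.

\emph{The costs $V_n$ and $U_n$.} Up to constants, both equal $\tr f_n(R_\delta)$ with $f_n$ of class $C^1$ on $(0,1]$. The derivatives are respectively
\[
f_n'(x)=\frac{(1-\gamma_n-x)_+}{x(1-x)}\qquad\text{and}\qquad f_n'(x)=\frac1x .
\]
In both cases $0\le f_n'(x)\le1/x$, and $f_n'$ converges to a continuous $f'$ uniformly on compact subsets of $(0,1)$. Let $w$ equal $f'(R)$ on the range of $I-P$ and zero on the range of $P$. If $R'\to R$ with spectrum in $(0,1]$, then $f_n'(R')$ is bounded and $f_n'(R')(I-P)\to w$. To see this, multiply by $\chi(R')\to I-P$, where $\chi$ is continuous, compactly supported in $(0,1)$, and equal to one at the eigenvalues of $R$ below $1$. Therefore
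\begin{align*}
\tr f_n(R_\delta)-\tr f_n(R_0)&=\int_0^1\tr\big[f_n'(R_0+s(R_\delta-R_0))(R_\delta-R_0)\big]ds\\
&=\tr w(R_\delta-R_0)+o_P(e).
\end{align*}
Inserting the two values of $w$ in \eqref{clt} and \eqref{exp} gives the first two columns of the table. For $\gamma=0$ these two values coincide.

\emph{The cost $U_n^*$.} Up to a constant it equals $-\tr R_\delta$, provided that $Q_Y$ is replaced by
\[
Q^*=M+\Pi\by\by^T\Pi/n,\qquad M=\Pi E_2E_2^T\Pi/n .
\]
The pair $(M-\gamma\Pi,\Pi E_1B^T)$ satisfies part 3 of Lemma \ref{L2} with $\sigma^2=\gamma$ and $\Omega=S$. For Gaussian noise this follows from the usual norm bound and moments of a Wishart matrix. For bounded $d$ it follows from $\tr M=O_P(1)$ and (A3). Formula \eqref{lim} becomes
\begin{equation}\label{lim2}
\bff^TQ^*\bg/n\to\gamma\E fg^T+\E[fu^T]S\,\E[ug^T].
\end{equation}
The derivation of \eqref{exp} now applies with $\gamma$ in place of $1-\gamma$, with $S+\gamma I$ in place of $R$, and with
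\[
\Xi_k=n^{-1/2}\bD_{n,k}^T[(M-\gamma\Pi)\bu_n+\Pi E_1B^T]+o_P(1).
\]
The choice $w=-I$ gives the last column.

Finally, if $\gamma=0$, then $|(\Pi-Q)E_1|^2=o_P(n)$ by Lemma \ref{L1}. By \eqref{Xi} and the last display, the $k$th coordinate of each $\zeta_n$ is then $-n^{-1/2}\tr(\bD_{n,k}^T\Pi E_1B^T)+o_P(1)$. $\blacksquare$

\section{Asymptotic properties of $\tilde\theta_n$}
We begin with consistency. Let $O_\theta=C(\theta)^{-1/2}\Cov(\phi_\theta,u)$ and $S'=S(I+S)^{-1}$. The matrix $I-O_\theta^TO_\theta$ is the covariance of the residual of $u$ after projection on $1$ and $\phi_\theta$. By \eqref{lim}, the $1-\rho_i^2(\theta)$ converge, uniformly on $\Theta$, to the eigenvalues of
\[
(1-\gamma)\big(I-S'^{1/2}O_\theta^TO_\theta S'^{1/2}\big)\ \ge\ R .
\]
By (A4), equality holds only at $\theta^0$. For $V_n$ and $U_n$, the functions $f_n$ converge uniformly on compact subsets of $(0,1]$ to a function which is strictly increasing on $(0,1-\gamma]$. By monotonicity of eigenvalues, each of these costs converges uniformly, up to a constant, to a continuous function whose only minimizer is $\theta^0$. The same holds for $U_n^*$, whose limit is $-\tr O_\theta SO_\theta^T$ by \eqref{lim2}. So the three estimators are consistent.

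\begin{Prop}\label{P1}
Under (A1)--(A4),
\[
\sqrt n(\tilde\theta_n-\theta_n)\Rightarrow\mathcal N(0,\Ig^{-1}).
\]
In comparison, $\sqrt n(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,\Sigma_\gamma/(1-\gamma))$ and $\sqrt n(\theta^*_n-\theta_n)\Rightarrow\mathcal N(0,\Sigma_\gamma)$. If $\gamma=0$, the three estimators differ by $o_P(n^{-1/2})$.
\end{Prop}
\paragraph{Proof}
Let $\delta_n$ be the error of one of the estimators. By consistency, there is $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$ and $P(|\delta_n|\le\eta_n)\to1$. The increment in Lemma \ref{L3} is nonpositive at $\delta_n$ and $\mathcal H$ is positive definite, so $\sqrt n\delta_n=O_P(1)$. Comparing with the increment at $-n^{-1/2}\mathcal H^{-1}\zeta_n$ gives $\sqrt n\delta_n=-\mathcal H^{-1}\zeta_n+o_P(1)$. $\blacksquare$

\medskip
In a fixed model, the least squares output weights are Lipschitz functions of $\theta$, with a constant $O_P(1)$. The last assertion then extends to the whole vector $W$. This is the equivalence of \cite{R1}, obtained here without second or third derivatives.

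We now turn to the lower bound. We put a Gaussian prior on the output weights, as is done for many instruments in \cite{CI,Kol}. We also regress each output on the previous ones, which is the triangular parametrization of a covariance used in \cite{JS}. The point of the construction is to let the prior variance grow along the outputs at the rate that gives exactly the information $\Ig$.

\begin{Lem}\label{L4}
Let the noise be Gaussian and $\theta=\theta^0+h/\sqrt n$. There are priors $\pi_{n,h}$ on $(A,b,\Gamma)$ and laws $P_{n,h}$ such that, for every $h\in\R^q$:
\begin{enumerate}
\item the signal matrix tends to $S$ in $\pi_{n,h}$-probability;
\item the law of the data, averaged over $\pi_{n,h}$, is within $o(1)$ of $P_{n,h}$ in total variation;
\item under $P_{n,0}$, $\log(dP_{n,h}/dP_{n,0})=h^T\zeta_n'-\frac12h^T\Ig h+o_P(1)$, where $\zeta_n'\Rightarrow\mathcal N(0,\Ig)$.
\end{enumerate}
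\end{Lem}
\paragraph{Proof}
We use the coordinates \eqref{v} centered at $\theta^0$, with $\delta=h/\sqrt n$. Suppose first that $\gamma>0$.

\emph{The prior.} For $0\le s\le\gamma$, define the commuting matrices
\[
\Psi=(I-R)/\gamma\ge I,\qquad R(s)=I-s\Psi\ge R,\qquad\Lambda(s)=(\Psi-I)R(s)^{-2}\ge0 .
\]
Then
\begin{equation}\label{path}
S(s):=\int_0^s\Lambda=(1-s)R(s)^{-1}-I,\qquad S(\gamma)=S .
\end{equation}
Put $\Lambda_j=\Lambda(\gamma j/d)$. Generate the columns $Y^1,\dots,Y^d\in\R^n$ of the output matrix by
\begin{equation}\label{prior}
Y^j=(\bu+\bv_\delta)a_j+\beta_{j0}\one+\sum_{1\le i<j}\beta_{ji}Y^i+e^j .
\end{equation}
Here $a_j\sim\mathcal N(0,\Lambda_j/n)$, $\beta_{ji}\sim\mathcal N(0,\tau_j)$ and $e^j\sim\mathcal N(0,I)$ are independent of each other and of the inputs. The numbers $\tau_j$ are chosen below and do not depend on $h$.

Let $\beta$ be the strictly lower triangular matrix $(\beta_{ji})_{1\le i<j\le d}$. Given the $a_j$ and $\beta_{ji}$, \eqref{prior} is an MLP model with hidden weights $\theta$ and $\Gamma^{-1}=(I-\beta)^T(I-\beta)$. By \eqref{v}, its signal matrix is $(I+o(1))^T(\sum_ja_ja_j^T)(I+o(1))$. The sum has mean tending to $S(\gamma)$ and variance $O(1/n)$. This proves 1.

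Let $P_{n,h}$ be the law of the data when $\bv_\delta$ is replaced by $\bD(h)/\sqrt n$ in \eqref{prior}. Given the inputs and the coefficients, the Kullback divergence between the two models is $\frac12\sum_j|\bg_\delta a_j|^2$. Its mean is at most $cn\|g_\delta\|_2^2\to0$. This proves 2.

\emph{The likelihood.} Under $P_{n,h}$, given the inputs and the previous columns, $Y^j$ is centered Gaussian with covariance
\[
\Omega_j(h)=\tilde Q_j^{-1}+\frac1n\Big(\bu+\frac{\bD(h)}{\sqrt n}\Big)\Lambda_j\Big(\bu+\frac{\bD(h)}{\sqrt n}\Big)^T,
\]
where $\tilde Q_j^{-1}=I+\tau_j(\one\one^T+\sum_{i<j}Y^i(Y^i)^T)$. As $\tau_j\to\infty$, $\tilde Q_j$ tends to the projector $Q_j$ on the orthogonal complement of $\one,Y^1,\dots,Y^{j-1}$. The law of these columns does not involve $\tau_j$. So we can choose $\tau_1,\tau_2,\dots$ successively such that $\E\|\tilde Q_j-Q_j\|\le1/n$ under $P_{n,0}$.

We now work under $P_{n,0}$, on the event $|\bu|+\sum_k|\bD_k|\le c\sqrt n$. This event depends only on the inputs and has probability tending to one. Write $\Omega_j=\Omega_j(0)\ge I$. Given the past, $\nu_j=\Omega_j^{-1/2}Y^j$ is standard Gaussian. The matrix $D_j=\Omega_j^{-1/2}\Omega_j(h)\Omega_j^{-1/2}-I$ has rank at most $2H$ and norm $O(n^{-1/2})$. It differs by a matrix of rank at most $H$ and norm $O(1/n)$ from
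\[
D_j'=n^{-3/2}\,\Omega_j^{-1/2}\big(\bD(h)\Lambda_j\bu^T+\bu\Lambda_j\bD(h)^T\big)\Omega_j^{-1/2}.
\]
The $j$th term of the log-likelihood ratio is $\frac12\nu_j^T(I-(I+D_j)^{-1})\nu_j-\frac12\log\det(I+D_j)$. It equals
\[
\tfrac12(\nu_j^TD_j\nu_j-\tr D_j)+\tfrac14\tr D_j^2-\tfrac12\nu_j^TD_j^2\nu_j,
\]
up to a remainder of mean absolute value $O(n^{-3/2})$. The centered quadratic forms in $D_j-D_j'$ and in $D_j^2$ are martingale differences of variance $O(n^{-2})$. Hence
\begin{equation}\label{lr}
\log\frac{dP_{n,h}}{dP_{n,0}}=\frac12\sum_j(\nu_j^TD_j'\nu_j-\tr D_j')-\frac14\sum_j\tr(D_j')^2+o_P(1).
\end{equation}

\emph{The information.} Consider any sequence $j=j_n$ with $j/n\to s$. The span of $\one,Y^1,\dots,Y^{j-1}$ is that of $\one$ and the $\bu a_i+e^i$, $i<j$. Given the $a_i$, these columns follow a Gaussian model with signal matrix $\sum_{i<j}a_ia_i^T\to S(s)$. So \eqref{lim} applies to $Q_j$, and hence to $\tilde Q_j$, with $(s,S(s))$ in place of $(\gamma,S)$. By \eqref{path}, $\bu^T\tilde Q_j\bu/n\to R(s)$. The Woodbury formula then gives
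\begin{gather*}
\tfrac1n\bu^T\Omega_j^{-1}\bu\to R(s)(I+\Lambda(s)R(s))^{-1},\qquad \tfrac1n\bD(h)^T\Omega_j^{-1}\bu\to0,\\
\tfrac1n\bD(h)^T\Omega_j^{-1}\bD(h)\to(1-s)\E\Delta(h)\Delta(h)^T .
\end{gather*}
Since $I+\Lambda(s)R(s)=(1-s)\Psi R(s)^{-1}$, we obtain
\[
\frac n2\tr(D_j')^2\to h^TJ\big(\Lambda(s)^2R(s)^2\Psi^{-1}\big)h=h^TJ\big((I-\Psi^{-1})\Lambda(s)\big)h .
\]
The left side is bounded and the sequence $j_n$ was arbitrary. So the convergence holds in $L^1$, uniformly in $j$, with $s=\gamma j/d$. We sum over $j$ and use \eqref{path} together with $I-\Psi^{-1}=(1-\gamma)S(S+\gamma I)^{-1}$:
\[
\frac12\sum_j\tr(D_j')^2\to h^TJ\big((I-\Psi^{-1})S\big)h=h^T\Ig h .
\]
The left side is the conditional variance of the martingale in \eqref{lr}. That martingale is linear in $h$, and its increments have fourth moments $O(n^{-2})$. The martingale central limit theorem proves 3.

If $\gamma=0$, take a point mass: in \eqref{prior}, set all $\beta_{ji}=0$ and let the $a_j^T$ be the rows of $\Gamma_n^{-1/2}A_nC(\theta_n)^{1/2}$. Parts 1 and 2 hold as before. Given the inputs, $P_{n,h}$ is a Gaussian shift whose information tends to $J(S)$, which gives 3. $\blacksquare$

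\medskip
Let $\mathcal P_n(\eta)$ be the set of Gaussian models with $d$ outputs whose hidden weights $\theta$ are within $\eta$ of $\theta^0$ and whose signal matrix is within $\eta$ of $S$. Our main result is the following.

\begin{Prop}\label{P2}
Assume (A1), (A2) and (A4). Let $\ell\ge0$ be a continuous loss with convex symmetric sublevel sets, and put $\ell_\gamma=\int\ell\,d\mathcal N(0,\Ig^{-1})$. For every $\eta>0$,
\[
\liminf_n\ \inf_{T_n}\ \sup_{\mathcal P_n(\eta)}\E\,\ell\big(\sqrt n(T_n-\theta)\big)\ \ge\ \ell_\gamma,
\]
where the infimum is over all estimators. If $\ell$ is bounded, then $\tilde\theta_n$ attains this bound:
\[
\lim_{\eta\to0}\ \limsup_n\ \sup_{\mathcal P_n(\eta)}\E\,\ell\big(\sqrt n(\tilde\theta_n-\theta)\big)=\ell_\gamma .
\]
\end{Prop}
\paragraph{Proof}
By truncation and monotone convergence, we may take $\ell$ bounded. We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW}. Under part 3 of Lemma \ref{L4}, it states that any statistics $T_n'$ satisfy
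\[
\sup_{F\subset\R^q\text{ finite}}\ \liminf_n\ \max_{h\in F}\ \E_{P_{n,h}}\ell(T_n'-h)\ge\ell_\gamma .
\]
Take $T_n'=\sqrt n(T_n-\theta^0)$. By parts 1 and 2 of the lemma, each expectation is at most the supremum of the risk over $\mathcal P_n(\eta)$, plus $o(1)$. This proves the lower bound.

If the second assertion failed, there would be, along a subsequence, numbers $\eta_n\to0$ and models in $\mathcal P_n(\eta_n)$ whose risks stay away from $\ell_\gamma$. These models satisfy (A1)--(A4), which contradicts Proposition \ref{P1}. $\blacksquare$

\medskip
The limit law of $\tilde\theta_n$ does not require Gaussian noise. So Proposition \ref{P2} remains true over any class of noise laws which contains the Gaussian ones and satisfies (A3) uniformly.

It remains to compare the estimators. Let $\mathcal T=\{\Delta(h):h\in\R^q\}$. By a \emph{standard network} we mean one hidden layer of $H\ge2$ units $\tanh(w_i^Tz+c_i)$, such that
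\begin{itemize}
\item $Z$ has a positive continuous density and a second moment;
\item on $\Theta$, all $w_i\neq0$ and no two pairs $(w_i,c_i)$ agree up to sign;
\item $\Theta$ contains no other image of $\theta^0$ under permutations and sign changes of the units.
\end{itemize}
We use two known facts about such weights. The functions $1$, $\tanh(w_i^Tz+c_i)$ and their first derivatives in $(w_i,c_i)$ are linearly independent (Fukumizu \cite{Fuk}). A combination of the units with nonzero coefficients, plus a constant, determines the units up to permutations and signs (Sussmann \cite{Sus}). In particular (A1) holds.

\begin{Prop}\label{P3}
Let $0<\gamma<1$.
\begin{enumerate}
\item Under (A4), $\Sigma_\gamma/(1-\gamma)\ge\Ig^{-1}$, with equality if and only if $S\mathcal T\subset\mathcal T$.
\item For a standard network, (A4) holds as soon as $K=\lim A_n^T\Gamma_n^{-1}A_n$ has no zero on its diagonal. In this case $\hat\theta_n$ has the optimal covariance if and only if $CK$ is diagonal.
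\item For every standard network, the ratio $\tr\Sigma_\gamma/\tr\Ig^{-1}$ is unbounded over such $K$, even under the constraint $\|S\|=1$.
\end{enumerate}
\end{Prop}
\paragraph{Proof}
1. Project the functions $(S+\gamma I)^{1/2}\Delta_k$ in $L^2$ on the span of the $S(S+\gamma I)^{-1/2}\Delta_l$. The residuals have Gram matrix
\[
J(S+\gamma I)-(1-\gamma)J(S)\Ig^{-1}J(S)\ge0 .
\]
This is the inequality. Equality means that $\mathcal T\subset S(S+\gamma I)^{-1}\mathcal T$. Since $J(S)>0$, the matrix $S(S+\gamma I)^{-1}$ acts injectively on the finite-dimensional space $\mathcal T$. So equality means that $\mathcal T$ is stable under this matrix. Finally, $S$ and $S(S+\gamma I)^{-1}$ are polynomials in each other.

2. We have $S=C^{1/2}KC^{1/2}$ and $C^{1/2}\mathcal T=\mathcal D_1\times\dots\times\mathcal D_H$, where $\mathcal D_i$ is spanned by the residuals of the derivatives of unit $i$. By \cite{Fuk}, all these residuals are linearly independent. The range of $K$ contains a vector $a$ with no zero coordinate. Then $h^TJ(S)h\ge c\,\E(a^TC^{1/2}\Delta(h))^2>0$ for $h\ne0$. If $Su$ is affine in $\phi_\theta$, so is $a^T\phi_{\theta^0}$, and \cite{Sus} forces $\theta=\theta^0$. This proves (A4).

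The condition $S\mathcal T\subset\mathcal T$ says that $CK$ preserves $\mathcal D_1\times\dots\times\mathcal D_H$. A diagonal matrix does so. A nonzero entry $(CK)_{ji}$ with $j\ne i$ would force $\mathcal D_i\subset\mathcal D_j$, which is false.

3. Take $K=aa^T$, with $a^TCa=1$ and no zero coordinate in $a$. Then $S$ is a projector, so
\[
\Ig^{-1}=\frac{1+\gamma}{1-\gamma}J(S)^{-1},\qquad\Sigma_\gamma\ge\gamma\,\lambda_{\min}(J(I))\,J(S)^{-2},
\]
where $J(I)$ is positive definite and does not depend on $a$. The ratio of traces is thus at least $c/\lambda_{\min}(J(S))$. Choosing $h$ supported on the first unit shows that $\lambda_{\min}(J(S))\le ca_1^2$. Let $a_1\to0$. $\blacksquare$

\medskip
For a linear hidden layer whose span is unconstrained, $\mathcal T$ is stable under every matrix. This explains why the loss does not appear in the many instruments problem.

\section{Conclusion}
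The log-determinant cost is optimal for the hidden weights when $d=o(n)$. When $d$ is proportional to $n$, it remains optimal for a standard network only in the exceptional case where $CK$ is diagonal. The cost $V_n$ is computed from the same canonical correlations and has no tuning parameter. It attains the minimax covariance $\Ig^{-1}$ for every $\gamma<1$, and its asymptotic variance can be arbitrarily smaller than that of GLS with the true covariance.

These results concern the hidden weights of a known architecture, with a bounded signal matrix. The lower bound is a worst case over all noise covariances, so it does not exclude a gain from prior knowledge of their structure.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{R1} J. Rynkiewicz, Efficient estimation of multidimensional regression model with multilayer perceptron, arXiv:0802.3142.
\bibitem{R2} J. Rynkiewicz, Efficient estimation of multidimensional regression model using multilayer perceptrons, arXiv:0802.3152.
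\bibitem{R3} J. Rynkiewicz, Estimation and test for multidimensional regression models, arXiv:0802.2676.
\bibitem{Gal} A. R. Gallant, \emph{Nonlinear Statistical Models}, Wiley, 1987.
\bibitem{Bek} P. A. Bekker, Alternative approximations to the distributions of instrumental variable estimators, \emph{Econometrica} 62, 1994.
\bibitem{CJ} L. Chioda and M. Jansson, Optimal invariant inference when the number of instruments is large, \emph{Econometric Theory} 25, 2009.
\bibitem{Mor} M. J. Moreira, A maximum likelihood method for the incidental parameter problem, \emph{Ann. Statist.} 37, 2009.
\bibitem{AKM} T. W. Anderson, N. Kunitomo and Y. Matsushita, On the asymptotic optimality of the LIML estimator with possibly many instruments, \emph{J. Econometrics} 157, 2010.
\bibitem{SN} P. Stoica and A. Nehorai, Performance study of conditional and unconditional direction-of-arrival estimation, \emph{IEEE Trans. Acoust. Speech Signal Process.} 38, 1990.
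\bibitem{VO} M. Viberg and B. Ottersten, Sensor array processing based on subspace fitting, \emph{IEEE Trans. Signal Process.} 39, 1991.
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, Springer, 2010.
\bibitem{KM} V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, \emph{Int. Math. Res. Not.}, 2015.
\bibitem{Yas} P. Yaskov, Controlling the least eigenvalue of a random Gram matrix, \emph{Linear Algebra Appl.} 504, 2016.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{Rot} V. I. Rotar, Limit theorems for polylinear forms, \emph{J. Multivariate Anal.} 9, 1979.
\bibitem{CI} G. Chamberlain and G. Imbens, Random effects estimators with many instrumental variables, \emph{Econometrica} 72, 2004.
\bibitem{Kol} M. Koles\'ar, Minimum distance approach to inference with many instruments, \emph{J. Econometrics} 204, 2018.
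\bibitem{JS} W. James and C. Stein, Estimation with quadratic loss, \emph{Proc. Fourth Berkeley Symposium}, vol.~1, 1961.
\bibitem{Fuk} K. Fukumizu, A regularity condition of the information matrix of a multilayer perceptron network, \emph{Neural Networks} 9, 1996.
\bibitem{Sus} H. J. Sussmann, Uniqueness of the weights for minimal feedforward nets with a given input-output map, \emph{Neural Networks} 5, 1992.
\end{thebibliography}
\end{footnotesize}

\end{document}
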